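# Limits of variable screening for multiple change-points in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding the variables that never change is a common first step in high-dimensional change-point analysis. We determine how large the jumps must be for this step to succeed when the errors are independent and Gaussian with known variances. Suppose that $n$ observations contain at least $K$ change-points, that all segments have length at least $\lambda\ge4$, and that $s\le p/2$ of the $p$ variables jump at every change-point while the others stay constant. Let $b/\lambda$ be a lower bound on the squared standardized jumps, and let $N=\lfloor n/\lambda\rfloor$. For large $p\ge\log n$, the minimax threshold for exact recovery of the changing variables is, up to absolute constants,
$$\min(b,b^2)\asymp\frac{\log p}{K}+\frac1s\log\Big(1+\frac{sN\log p}{K^2}\Big).$$
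It is attained without knowledge of $s$, $K$, $\lambda$ or $b$. For rules that score each variable separately, the threshold is the same expression with $s=1$. For fixed $K$ we also find the exact constant, provided that $\lambda,s\to\infty$ and $\log N=o(s\log p)$. A lower bound for low-degree polynomials, and a reduction from planted clique in one family of cases, give evidence that the minimax threshold is not always attainable in polynomial time.

*Keywords:* Exact recovery; feature screening; low-degree polynomials; minimax lower bound; multiple change-points.

Mathematics Subject Classification 2020: 62H12, 62C20, 68Q17

## 1. Introduction

When many series are recorded together, structural changes often involve only a few of them. Identifying these series is useful for interpretation, and removing the others reduces the noise that a segmentation method has to overcome. The difficulty is that the variables and the change times are both unknown, and knowledge of either would help to find the other.

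Let $X_{ji}$ be the $i$th observation of the $j$th variable. We study the mean-change model
$$X_{ji}=\theta_{ji}+\varepsilon_{ji},\qquad j=1,\dots,p,\quad i=1,\dots,n,\tag{1}$$
where the $\varepsilon_{ji}$ are independent $N(0,1)$ variables. Known unequal variances reduce to this case by rescaling. The mean vector changes at $\tau_1<\dots<\tau_{K^*}$ and is constant on each segment $[\tau_{k-1},\tau_k-1]$, with $\tau_0=1$ and $\tau_{K^*+1}=n+1$. Write $\Delta_{jk}=\theta_{j,\tau_k}-\theta_{j,\tau_k-1}$. The target is the set
$$\mathcal J=\{j:\Delta_{jk}\ne0\text{ for some }k\}.$$

Wang, Zou, Wang and Yin [15] estimate $\mathcal J$ by thresholding the maximal CUSUM statistic of each variable, and then segment the retained variables. Suppose that the segments have length at least $\lambda$ and that $\lambda\Delta_{jk}^2\ge b$ for all $j\in\mathcal J$ and all $k$. For fixed $K^*$, their Proposition 2 gives exact recovery when
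$$b\gg(n/\lambda)\{\log(np)\}^{\kappa},\qquad\kappa>1.\tag{2}$$
It allows correlated sub-Gaussian errors with unknown variances. We ask how far (2) can be weakened, and how much is lost by examining one variable at a time.

Optimality theory for high-dimensional change-points has mainly concerned the presence and the times of changes. Liu et al. [10] and Xiang and Gao [16] treat detection of a single change, and Pilliat et al. [13] give the optimal condition for finding multiple changes. Jirak [9] identifies changing coordinates through simultaneous marginal tests, and Maeng et al. [12] give a recent segmentation method that adapts to sparsity. If the change times were known, recovering $\mathcal J$ would be a group selection problem of the kind solved by Butucea et al. [4]. We are not aware of a minimax threshold for $\mathcal J$ with multiple unknown change times.

The closest work in technique concerns hidden submatrices. The results in [3, 6, 8] address recovery of the whole hidden block. In our problem only its rows are wanted, and its columns are a nuisance. A logarithmic term of the form found here, and a scan over row sets of thresholded column statistics, appear in the detection problem of Chhor and Knight [7]. Our computational bounds adapt the methods of Schramm and Wein [14] and Ma and Wu [11].

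We make three contributions. First, we prove lower bounds for all selectors and for marginal selectors. They hold in (1), and hence in any larger model. Second, we match both bounds in (1) with adaptive procedures when $p\ge\log n$ is large, and we find the exact constant for fixed $K^*$ under further growth conditions. Third, we identify a range of signals in which recovery is possible but low-degree polynomials fail. As in (2), we assume throughout that each changing variable jumps at every change-point.

Section 2 presents the lower bounds and Sec. 3 the procedures. Section 4 treats computation, and Sec. 5 lists what remains open. All proofs are in Appendix A.

## 2. Limits of Screening

### 2.1. *Parameter space*

Let $\lambda\ge4$ be an integer, $N=\lfloor n/\lambda\rfloor$, $1\le K\le N-1$, $1\le s\le p/2$ and $b>0$. Denote by $\Theta$ the set of mean arrays satisfying the following conditions.

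(C1) $K^*\ge K$, and $\tau_{k+1}-\tau_k\ge\lambda$ for $0\le k\le K^*$.

(C2) $|\mathcal J|=s$, and $\lambda\Delta_{jk}^2\ge b$ for all $j\in\mathcal J$ and $1\le k\le K^*$.

The baseline means and the signs of the jumps are arbitrary, and the jumps have no upper bound. The risk of a possibly randomized selector $\widehat{\mathcal J}$ is $\sup_{\theta\in\Theta}\Pr(\widehat{\mathcal J}\ne\mathcal J)$.

We call a selector *marginal* if
$$\widehat{\mathcal J}=\{j:\omega(X_{j1},\dots,X_{jn})\ge T\}$$
for some score function $\omega$ and some threshold $T$, where $T$ may depend on all the data. The screening rule of [15] has this form.

### 2.2. *Lower bound*

Put $\ell=\log p$, $g(b)=\min(b,b^2)$ and
$$\Psi_r=\frac{\ell}{K}+\frac1r\log\Big(1+\frac{rN\ell}{K^2}\Big),\qquad r\ge1.$$

**Theorem 1.** *There are absolute constants $c>0$ and $p_0$ such that the following hold for $p\ge p_0$, even if $s,K,\lambda$ and $b$ are known.*

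(i) *If $g(b)\le c\Psi_s$, every selector has risk at least $1/2$.*

(ii) *If $g(b)\le c\Psi_1$, every marginal selector has risk at least $1/2$.*

The first term of $\Psi_s$ would remain if the change times were revealed. The second is the cost of not knowing them. The $s$ changing variables can share this cost, whereas a marginal rule pays it in full for each variable.

For bounded $K$, the two thresholds are $b\asymp\log p+s^{-1}\log N$ and $b\asymp\log p+\log N$. When $K^2\ge sN\ell$, both $\Psi_s$ and $\Psi_1$ are of order $N\ell/K^2$.

## 3. Optimal Screening

### 3.1. *Screening procedure*

We use the odd-numbered observations to propose sets of change times, and the even-numbered ones to test each variable on those sets. A proposed set may consist mostly of false times. It only has to contain enough true ones for a chi-squared test to have power.

For an integer $h\ge1$, form the blocks $B_m=\{2h(m-1)+1,\dots,2hm\}$, $1\le m\le\lfloor n/2h\rfloor$. Let $\bar X_{jm}$ be the mean of $X_{ji}$ over the odd $i\in B_m$, and set
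$$Z_{jm}=\sqrt{h/2}\,(\bar X_{j,m+1}-\bar X_{jm}),\qquad1\le m<\lfloor n/2h\rfloor.$$
Define $Z'_{jm}$ in the same way from the even $i$. We refer to $j$ as a row and to $m$ as a column.

Let $q_d(u)$ be the upper $e^{-u}$ quantile of $\chi^2_d$, with $q_d(0)=0$. Let $\mathcal M$ be either the set of odd columns or the set of even columns. For a nonempty set $S$ of rows, define
$$\mathcal A(S,u)=\Big\{m\in\mathcal M:\sum_{j\in S}Z_{jm}^2\ge q_{|S|}(u)\Big\}.$$
Variable $j$ is *accepted on* a column set $\mathcal A$ if
$$\sum_{m\in\mathcal D}(Z'_{jm})^2>q_{|\mathcal D|}(5\ell)\tag{3}$$
for at least one nonempty $\mathcal D$ among the shifts $\mathcal A-1$, $\mathcal A$ and $\mathcal A+1$. Indices outside the range of columns are dropped.

Let $h$ range over the powers of two in $[1,n/4]$, let $\mathcal M$ take both values, and let $u$ range over $0$ and the powers of two in $[1,p^3]$. We select $j$ if it is accepted on some $\mathcal A(S,u)$. Three choices of the row sets $S$ give three selectors.

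- $\widehat{\mathcal J}_{\rm marg}$ uses only $S=\{j\}$.
- $\widehat{\mathcal J}_{\rm fast}$ uses $S=\{j\}$ and $S=\{1,\dots,p\}$.
- $\widehat{\mathcal J}_{\rm scan}$ uses, for each $r=1,\dots,p$, one maximizer of $|\mathcal A(S,u)|$ over $|S|=r$.

None of them uses $s,K,\lambda$ or $b$. Given the quantiles, the first two take $O(np\log p)$ operations. The third involves an exhaustive search.

### 3.2. *Consistency of the selectors*

**Theorem 2.** *There are absolute constants $C$ and $p_0$ such that the following hold for $p\ge\max(p_0,\log n)$.*

(i) *If $g(b)\ge C\Psi_s$, then $\widehat{\mathcal J}_{\rm scan}$ has risk at most $2/p$.*

(ii) *If $g(b)\ge C\Psi_1$, then $\widehat{\mathcal J}_{\rm marg}$ and $\widehat{\mathcal J}_{\rm fast}$ have risk at most $2/p$.*

(iii) *If $g(b)\ge C\ell/K$ and $sb\ge C\sqrt{p\log(pN)}$, then $\widehat{\mathcal J}_{\rm fast}$ has risk at most $2/p$.*

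Both parts of Theorem 1 are therefore sharp up to constants.

**Remark 1.** The factor $n/\lambda$ in (2) comes from the choice of score. If a variable shifts by $\sqrt{b/\lambda}$ on a central interval of length $\lambda\le n/3$, each of its standardized full-sample CUSUMs has squared mean $O(b\lambda/n)$. Part (ii) shows that marginal screening as such does not incur this loss.

**Remark 2.** The proof for $\widehat{\mathcal J}_{\rm marg}$ uses only the law of each row, so it permits any correlation between variables. For $s\le\sqrt p$, the rate $\Psi_1$ is then optimal among all selectors in the worst case over correlation matrices, singular ones included. To see this, take groups of $s$ identical variables and apply Theorem 1(i) with one changing variable in dimension $\lfloor p/s\rfloor$.

Joint screening also lowers the signal needed for segmentation.

**Corollary 1.** *Let $\lambda\ge8$ be known and $p\ge\max(p_0,\log n)$. Suppose that $g(b)\ge C'\{\ell/K+s^{-1}\log(pN)\}$, where $C'$ is a large absolute constant. There is an estimator that, for each $\theta\in\Theta$ and with probability at least $1-3/p$, finds $K^*$ and locates every change-point within $\lambda/4$.*

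The condition of [13] is optimal when no relation is assumed between the supports of different changes. For $s\le\sqrt p$, it requires $\lambda\sum_j\Delta_{jk}^2$ to be at least of order $s$, which means $b\gtrsim1$ for jumps of equal size. With a common support, Corollary 1 allows $b\to0$ once $K\gg\log p$ and $s\gg\log(pN)$.

### 3.3. *Exact constant for a fixed number of change-points*

We now fix the number of change-points, as in [15]. Define
$$\mathcal E_K(n,\lambda)=\min_f\ \lambda^{-1}\sum_{i=1}^n(f_i-\bar f)^2,$$
where $f$ ranges over sequences with exactly $K$ jumps, each of absolute size at least one, and with segments of length at least $\lambda$. Put
$$b^*=\frac{(\sqrt{2\log p}+\sqrt{2\log s})^2}{\mathcal E_K(n,\lambda)}.$$

**Theorem 3.** *Fix $K$ and $\gamma\in(0,1)$, and restrict $\Theta$ to $K^*=K$. Suppose that $\lambda\to\infty$, $s\to\infty$, $s\le p/2$ and $\log N=o(s\log p)$.*

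(i) *If $b\le(1-\gamma)b^*$, the risk of every selector tends to one.*

(ii) *If $b\ge(1+\gamma)b^*$, some selector depending on $K,\lambda$ and $\gamma$ has risk tending to zero.*

(iii) *If $N\to\infty$, then $\mathcal E_1(n,\lambda)\to1$ and, for $K\ge2$,*
$$\mathcal E_K(n,\lambda)\to1+\frac{\lfloor(K-1)^2/4\rfloor}{K-1}.$$

The numerator of $b^*$ is the classical threshold for selecting normal means [5]. Thus, in this regime, the unknown change times have no first-order cost, even when $N$ is a large power of $p$.

## 4. Computational Limits

### 4.1. *Lower bounds for efficient selectors*

Call $\{(m-1)\lambda+1,\dots,m\lambda\}$ the $m$th *slot*. A row has a *bump* on a slot if its mean there is $\pm\sqrt{b/\lambda}$. In all our priors the signs of the bumps are independent and uniform, and the means are zero outside the bumps.

Assume $K\le N-2$ and put $M_0=\lfloor(N-1)/2\rfloor$. Let $x_1,\dots,x_p$ be independent Bernoulli$(s/p)$ variables. Independently, switch on each of the slots $2,4,\dots,2M_0$ with probability $K/(2M_0)$. Row $j$ has a bump on every switched-on slot if $x_j=1$, and has no bumps otherwise. Any nonzero draw satisfies (C1) and (C2) with $K$ and $s$ replaced by their realized values.

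**Theorem 4.** *Under this prior, every polynomial $f$ of degree at most $D$ in the data satisfies*
$$E\{f(X)-x_1\}^2\ge(1-12D^6\Gamma b^2)\operatorname{var}(x_1),\qquad\Gamma=\max(1,\ K^2/N,\ s^2/p).$$

If $b\ll D^{-3}\min(1,\sqrt N/K,\sqrt p/s)$, such polynomials are asymptotically no better than a constant at predicting whether a variable changes. Theorem 4 covers only this class of methods. In one family of cases, a reduction gives a conditional statement about all polynomial-time selectors. We allow real arithmetic and exact sampling from explicit densities; see [11] for a treatment of discretization.

**Proposition 1.** *Fix $0<\beta<1/2$. Put $k=\lfloor p^\beta\rfloor$, $K=\lfloor k/2\rfloor$, $\lambda=4$, $n=4(2p+1)$ and $b=1/(10\log p)$. Suppose that a polynomial-time selector has risk at most $1/2$ for all $s\in[k/3,k]$ and all large $p$. Then a randomized polynomial-time algorithm finds a $k$-clique, with probability at least $1/2-o(1)$, in the random graph $G(2p,1/2)$ with a uniformly planted $k$-clique.*

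The planted clique hypothesis excludes such an algorithm. For the same parameters, $\widehat{\mathcal J}_{\rm scan}$ already succeeds when $b$ is a large multiple of $p^{-\beta/2}\sqrt{\log p}$.

### 4.2. *Comparison of the thresholds*

Table 1 evaluates the bounds, omitting powers of $\log(np)$.

**Table 1.** Order of the required $b$. The last two columns take $N=p$ and $K=p^{0.4}$.

| Method | General order | $s=p^{0.4}$ | $s=p^{0.8}$ |
|---|---|---|---|
| Condition (2), for fixed $K$ | $N$ | – | – |
| Best marginal selector | $\min(1,\sqrt N/K)$ | $1$ | $1$ |
| $\widehat{\mathcal J}_{\rm fast}$ (sufficient) | $K^{-1/2}+\min(1,\sqrt N/K,\sqrt p/s)$ | $1$ | $p^{-0.2}$ |
| Best selector | $K^{-1/2}+\min(s^{-1/2},\sqrt N/K)$ | $p^{-0.2}$ | $p^{-0.2}$ |

The fast selector combines two simple strategies: screening each variable on its own, and locating the changes from all variables before screening. The first term of its rate is necessary for every method by Theorem 1. Up to logarithms, the second is necessary for polynomials of polylogarithmic degree, in the sense of Theorem 4.

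## 5. Concluding Remarks

In model (1), the screening condition (2) can be weakened to $g(b)\gtrsim\Psi_1$ for marginal rules and to $g(b)\gtrsim\Psi_s$ in general, and no further. Our upper bounds use Gaussian errors and known variances, so they do not replace Proposition 2 of [15] in its full generality. Extending them would require a different calibration of the column counts. It also remains to find the exact constants for growing $K$, and the threshold when each variable takes part in only some of the changes.

## Appendix A. Proofs of Theorems

We begin with three lemmas.

**Lemma A.1.** *Let $U$ be chi-squared with $d$ degrees of freedom and noncentrality $\nu\ge12(\sqrt{du}+u)$, where $u>0$. Then $\Pr\{U\le q_d(u)\}\le e^{-u}$.*

**Proof.** By [1, Lemma 8.1], for any $\nu\ge0$, each of the events
$$U\ge d+\nu+2\sqrt{(d+2\nu)u}+2u,\qquad U\le d+\nu-2\sqrt{(d+2\nu)u}$$
has probability at most $e^{-u}$. The first bound, with $\nu=0$, gives $q_d(u)\le d+2\sqrt{du}+2u$. Since $2\sqrt{(d+2\nu)u}\le2\sqrt{du}+\nu/2+4u$, the second bound gives the claim. □

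**Lemma A.2.** *Let $\theta\in\Theta$ and $4h\le\lambda$. If $\tau_k\in B_m$, call $\{m-1,m\}$ the $k$th pair and call its two columns occupied.*

(a) *The pairs are disjoint. In an unoccupied column, all $Z_{jm}$ and $Z'_{jm}$ have mean zero.*

(b) *Each pair contains a column, called strong for $Z$, in which $(EZ_{jm})^2\ge hb/(8\lambda)$ for all $j\in\mathcal J$. The same holds for $Z'$, possibly with the other column of the pair.*

(c) *The $Z_{jm}$ with $m$ of one parity are independent normal variables with unit variance, and so are the $Z'_{jm}$.*

**Proof.** Since $4h\le\lambda$, both neighbors of $B_m$ exist, and the block indices of successive change-points differ by at least two. A contrast has mean zero unless one of its two blocks contains a change-point. This proves (a).

Neither $B_{m-1}\cup B_m$ nor $B_m\cup B_{m+1}$ contains a change-point other than $\tau_k$. Let $\alpha$ be the fraction of the odd indices in $B_m$ that are at least $\tau_k$. Then
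$$EZ_{j,m-1}=\sqrt{h/2}\,\alpha\Delta_{jk},\qquad EZ_{jm}=\sqrt{h/2}\,(1-\alpha)\Delta_{jk}.$$
The fraction $\alpha$ does not depend on $j$, and $\max(\alpha,1-\alpha)\ge1/2$. The same argument applies to the even indices, which proves (b). Columns of one parity use disjoint blocks, which gives (c). □

**Lemma A.3.** *Let $\theta\in\Theta$ and $8h\le\lambda$. Fix a row set $S$ and $u>0$, and mark each column with $\sum_{j\in S}Z_{jm}^2>q_{|S|}(u)$. Suppose that*
$$|S\cap\mathcal J|\,\frac{hb}{8\lambda}\ge12(\sqrt{|S|u}+u).$$
*With probability at least $1-(n/2h)e^{-u}$, the marked columns form exactly $K^*$ runs of consecutive integers, and the $k$th run lies in the $k$th pair.*

**Proof.** An unoccupied column is marked with probability $e^{-u}$. By Lemma A.1, a strong column is unmarked with probability at most $e^{-u}$. Different pairs are not adjacent because $8h\le\lambda$. A union bound finishes the proof. □

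**Proof of Theorem 1.** Take $c=2^{-13}$.

(i) Let $V$ be uniform on $\{s,\dots,p\}$, a set with at least $p/2$ elements. The rows $1,\dots,s-1$ and $V$ will have bumps on a common set of slots, specified below. Let $P_v$ be the law of the data given $V=v$, and let $P_0$ be the law when only the first $s-1$ rows have bumps. We shall show that
$$\mathrm{KL}(P_v\|P_0)\le\ell/8,\qquad\Pr(\theta\notin\Theta)\le1/4.\tag{A.1}$$
By Fano's inequality, any estimator then identifies $V$ with probability at most $(\ell/8+\log2)/\log(p/2)$, which is at most $1/4$ for large $p$. Every selector therefore has risk at least $3/4-1/4=1/2$.

The slot sums divided by $\sqrt\lambda$ are sufficient. Such a sum has the standard normal density $\phi$ in the absence of a bump. With a bump it has density
$$Q(y)=\phi(y)e^{-b/2}\cosh(\sqrt b\,y).$$
Direct integration gives $\int Q^2/\phi=\cosh b$. Put $t=\log\cosh b$, so that $\mathrm{KL}(Q\|\phi)\le t\le g(b)$.

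*Case 1: $g(b)\le128c\ell/K$.* Put the bumps on the slots $K,K-2,K-4,\dots$ with positive index. This creates exactly $K$ change-points, and $\theta\in\Theta$ because $K\le N-1$. Also $\mathrm{KL}(P_v\|P_0)\le Kt\le\ell/8$.

*Case 2: $g(b)>128c\ell/K$.* Write $A=sN\ell/K^2$. The assumption $g(b)\le c\Psi_s$ now implies
$$g(b)\le\frac{2c}{s}\log(1+A)\le\frac{2cN\ell}{K^2}.\tag{A.2}$$
In particular $K<N/64$, and $M_0=\lfloor(N-1)/2\rfloor\ge N/4$.

Switch on the slots $2,4,\dots,2M_0$ independently with probability $\pi=8K/M_0\le1/2$. By Chebyshev's inequality, fewer than $K$ slots are on with probability at most $8/49$. Otherwise $\theta\in\Theta$.

The slots are independent under both $P_v$ and $P_0$. In one slot, the first $s-1$ sums have the same law under both measures. Its density relative to the standard normal law is $1-\pi+\pi\Lambda$, where $\Lambda$ is a product of $s-1$ ratios $Q/\phi$. Given these sums, the sum in row $v$ has density $\phi$ under $P_0$. Under $P_v$ it has density $(1-w)\phi+wQ$, where
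$$w=\frac{\pi\Lambda}{1-\pi+\pi\Lambda}.$$
The conditional Kullback–Leibler divergence is at most the chi-squared divergence, which equals $w^2(e^t-1)$. Moreover,
$$Ew^2=E_\phi\frac{\pi^2\Lambda^2}{1-\pi+\pi\Lambda}\le2\pi^2e^{(s-1)t}.$$
Using $e^t-1\le te^t$ and $2ye^y\le e^{2y}-1$ for $y\ge0$, we obtain
$$\mathrm{KL}(P_v\|P_0)\le2M_0\pi^2te^{st}\le\frac{M_0\pi^2}{s}(e^{2st}-1).$$
By (A.2) and concavity, $e^{2st}-1\le(1+A)^{4c}-1\le4cA$. Since $M_0\pi^2\le256K^2/N$, the divergence is at most $1024c\ell=\ell/8$. This proves (A.1).

(ii) Apply the construction with a single changing row $V$ to the rows $s,\dots,p$. Give each of the rows $1,\dots,s-1$ the same mean as row $V$. If a marginal selector is correct, then $V$ is the unique maximizer of its score among the rows $s,\dots,p$. This maximizer is an estimator based only on those rows. The bound (A.1), computed with one changing row, shows that it equals $V$ with probability at most $1/4$. The conclusion follows as in (i). □

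**Proof of Theorem 2.** We choose small absolute constants $c_1,c_2$ first, then a large $C$, and finally a large $p_0$.

*Step 1: false selections.* Since $\log n\le p$, each selector performs $O(p^2\log p)$ tests (3) per variable, hence at most $p^3$. The sets $\mathcal D$ depend only on the odd observations, and each lies in one parity class. For $j\notin\mathcal J$, each test thus accepts with probability $p^{-5}$. It follows that $\Pr(\widehat{\mathcal J}\not\subset\mathcal J)\le1/p$.

*Step 2: useful column sets.* The hypotheses remain true when $K$ is increased to $K^*$, so assume $K=K^*$. Take the power of two $h$ with $\lambda/8<h\le\lambda/4$. Strong columns then have squared means at least $b/64$ in all rows of $\mathcal J$.

Choose the parity class $\mathcal M$ that contains at least $K/2$ columns strong for $Z$. It has exactly $K$ occupied columns, and $M=|\mathcal M|\le n/(4h)\le4N$.

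Put $W=K^2b^2/\ell$. All three parts assume $g(b)\ge C\ell/K$, so
$$Kb\ge C\ell,\qquad W\ge CK.\tag{A.3}$$
Call $\mathcal A\subset\mathcal M$ *useful* if $|\mathcal A|\le c_1W$ and $\mathcal A$ contains at least $K/8$ occupied columns.

Each occupied column is within distance one of the column of its pair that is strong for $Z'$. One of the three shifts of a useful set therefore contains at least $K/24$ such columns. For $j\in\mathcal J$, the corresponding statistic (3) has noncentrality at least
$$\frac{Kb}{1536}\ge12\{\sqrt{5\ell|\mathcal A|}+5\ell\}.$$
This inequality holds for small $c_1$ and large $C$, by (A.3) and $\ell|\mathcal A|\le c_1K^2b^2$. By Lemma A.1, $j$ is accepted with conditional probability at least $1-p^{-5}$.

It remains to show that, with probability $1-O(p^{-2})$, each $j\in\mathcal J$ is tested on a useful set.

*Step 3: the choice of $u$ in (i) and (ii).* Let $r=s$ in (i) and $r=1$ in (ii). Decreasing $b$ preserves (C2), so we may carry out Step 2 and the rest of the argument with $g(b)=C\Psi_r$. If $M\le c_1W$, the choice $u=0$ gives the useful set $\mathcal M$.

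Suppose instead that $M>c_1W$, and write
$$y=r\ell/K,\qquad A=rN\ell/K^2=yN/K.$$
From $4N>c_1W$ we get
$$A>c_1rb^2/4\ge(c_1C/4)\log(1+A).$$
For large $C$ this forces $A\ge1$. Let $u$ be the largest power of two not exceeding $c_2rg(b)$. With $L=c_2C/2$, which we take to be at least $96$,
$$u\ge L\{y+\log(1+A)\}\ge4.\tag{A.4}$$
Also $u=O(p\ell+\log n)$, so $u\le p^3$ and this value is among those tried.

Let $S_0=\mathcal J$ in (i), and let $S_0=\{j\}$ with $j\in\mathcal J$ in (ii). In a strong column, the sum of squares over $S_0$ has noncentrality at least $rb/64$. For small $c_2$ this exceeds $12(\sqrt{ru}+u)$, because $\sqrt{ru}\le\sqrt{c_2}\,rb$ and $u\le c_2rb$.

The strong columns in $\mathcal M$ are thus omitted from $\mathcal A(S_0,u)$ independently, each with probability at most $e^{-u}$. If there are $k\ge K/2$ of them, the probability that at least half are omitted is at most
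$$2^ke^{-uk/2}\le e^{-uK/8}\le p^{-3}.$$
Outside this event,
$$\mathcal A(S_0,u)\text{ contains at least }K/4\text{ occupied columns.}\tag{A.5}$$

*Step 4: unoccupied columns.* For every fixed $S$ with $|S|=r$, the number $H(S)$ of unoccupied columns in $\mathcal A(S,u)$ is binomial. Its mean is
$$\mu=(M-K)e^{-u}\le4Ne^{-u},$$
which does not depend on $S$. Bennett's inequality [2, Theorem 2.9], together with $(1+z)\log(1+z)-z\ge(z/2)\log(1+z)$, gives
$$\Pr\{|H(S)-\mu|\ge a\}\le2\exp\{-(a/2)\log(1+a/\mu)\}.$$
Take $a=K/16$. By (A.4) and $A\ge1$,
$$\frac a\mu\ge\frac{ye^u}{64A}\ge2^{L-7}ye^{Ly}\ge Lye^{Ly}.$$
Since $1+ze^z\ge e^z$, we have $\log(1+a/\mu)\ge Ly$. The probability above is therefore at most $2p^{-Lr/32}\le2p^{-3r}$. There are at most $p^r$ sets $S$, so with probability at least $1-2p^{-2}$,
$$|H(S)-\mu|\le K/16\quad\text{for all }|S|=r.\tag{A.6}$$

Next, (A.4) gives $\mu\le4N/A$, while
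$$W\ge\frac{K^2g(b)}{\ell}\ge\frac{CK^2\log2}{r\ell}=\frac{CN\log2}{A}.$$
Together with (A.3), this shows that on the event (A.6), for large $C$,
$$|\mathcal A(S,u)|\le K+\mu+K/16\le c_1W\quad\text{for all }|S|=r.$$

In (ii), (A.5) and a union bound over $j\in\mathcal J$ now show that all the sets $\mathcal A(\{j\},u)$ are useful with probability $1-O(p^{-2})$.

In (i), the maximizer $\widehat S$ of size $s$ satisfies
$$|\mathcal A(\widehat S,u)|\ge|\mathcal A(\mathcal J,u)|\ge K/4+\mu-K/16.$$
At most $\mu+K/16$ of these columns are unoccupied. At least $K/8$ are therefore occupied, and $\mathcal A(\widehat S,u)$ is useful.

*Step 5: part (iii).* Take $S=\{1,\dots,p\}$ and a power of two $u\in[4\log(pN),8\log(pN))$. Since $\log(pN)\le2p$, the hypothesis gives $sb/64\ge12(\sqrt{pu}+u)$ for large $C$. With probability at least $1-4Ne^{-u}$, the set $\mathcal A(S,u)$ contains all strong columns of $\mathcal M$ and no unoccupied column. It is then useful by (A.3). □

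**Proof of Corollary 1.** We have $\log(1+sN\ell/K^2)\le2\log(pN)$, so Theorem 2(i) applies. Take $h=\lfloor\lambda/8\rfloor\ge\lambda/16$ and $u=4\log(pN)$. For large $C'$, Lemma A.3 applies to $S=\mathcal J$ with failure probability at most $1/p$.

Carry out the marking with $S=\widehat{\mathcal J}_{\rm scan}$, which equals $\mathcal J$ with probability at least $1-2/p$. For a run whose first column is $m$, report $2hm+1$. The error is at most $2h\le\lambda/4$. □

**Proof of Theorem 3.** The bump pattern in Case 1 of the proof of Theorem 1 shows that $\mathcal E_K\le K$. Hence $b^*\ge2\ell/K$.

(i) Let $f$ attain $\mathcal E_K$, and let $\mathcal J$ be a uniformly chosen set of size $s$. Give its rows the mean $\sqrt{b/\lambda}\,(f-\bar f)$, and give the other rows mean zero. The normalized projections of the rows on $f-\bar f$ are sufficient. They are $N(\sqrt{b\mathcal E_K},1)$ on $\mathcal J$ and $N(0,1)$ elsewhere, and the Bayes rule selects the $s$ largest.

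The smallest projection in $\mathcal J$ is $\sqrt{b\mathcal E_K}-\sqrt{2\log s}+o_P(1)$. The largest outside $\mathcal J$ is $\sqrt{2\ell}+o_P(1)$. The Bayes rule therefore fails with probability tending to one.

(ii) Fix $\eta\in(0,1/8)$ with $(1-\eta)(1-8\eta)(1+\gamma)>1+2\eta$. Draw an independent standard normal array $G$ and form
$$X^{(1)}=\sqrt{1-\eta}\,X+\sqrt\eta\,G,\qquad X^{(2)}=\sqrt\eta\,X-\sqrt{1-\eta}\,G.$$
These arrays are independent and follow (1) with means $\sqrt{1-\eta}\,\theta$ and $\sqrt\eta\,\theta$. Use the blocks with $h=\lfloor\eta\lambda\rfloor$.

A *configuration* is an increasing $K$-tuple $\sigma=(m_1,\dots,m_K)$ of columns such that deleting all the blocks $B_{m_k}$ and $B_{m_k+1}$ leaves $K+1$ nonempty intervals. Let $U_j(\sigma)$ be the between-interval sum of squares of row $j$ of $X^{(1)}$. It is chi-squared with $K$ degrees of freedom, and central if $j\notin\mathcal J$. Put
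$$S(\sigma)=\{j:U_j(\sigma)\ge2(1+2\eta)\ell\}.$$
For large $p$, a row outside $\mathcal J$ belongs to $S(\sigma)$ with probability at most $p^{-1-\eta}$.

Call $\sigma$ *accurate* if each $m_k$ lies in the $k$th pair. There are $2^K$ accurate configurations. For each of them, every remaining interval lies within one true segment and retains at least a fraction $1-8\eta$ of it. For $j\in\mathcal J$, the noncentrality of $U_j(\sigma)$ is thus at least $\nu=(1-\eta)(1-8\eta)b\mathcal E_K$.

The variable $\sqrt{U_j(\sigma)}$ is stochastically at least $N(\sqrt\nu,1)$. By the choice of $\eta$, there is a constant $c_3>0$ with
$$\sqrt\nu-\sqrt{2(1+2\eta)\ell}\ge\sqrt{2\log s}+c_3\sqrt\ell.$$
Row $j$ is therefore missed with probability $o(1/s)$. With probability tending to one,
$$S(\sigma)=\mathcal J\quad\text{for every accurate }\sigma.\tag{A.7}$$

It remains to find an accurate configuration. Let $\widehat S$ be a largest set among the $S(\sigma)$. There are $O(N^K)$ configurations. The probability that some $S(\sigma)$ contains at least $s/2$ rows outside $\mathcal J$ is thus $O(N^Kp^{-\eta s/2})=o(1)$. Together with (A.7), this gives
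$$s\le|\widehat S|\le3s/2,\qquad|\widehat S\cap\mathcal J|\ge s/2.$$

Conditionally on $X^{(1)}$, apply Lemma A.3 to $X^{(2)}$, with $b$ replaced by $\eta b$, $S=\widehat S$ and $u=|\widehat S|+\log(n/2h)$. The left side of its hypothesis is at least a constant multiple of $s\ell$. The right side is $O(s+\log N)=o(s\ell)$. Except with probability $e^{-s}$, the first columns of the marked runs form an accurate configuration $\widetilde\sigma$. By (A.7), the output $S(\widetilde\sigma)$ equals $\mathcal J$.

(iii) Let $z_0,\dots,z_K$ be the levels of $f-\bar f$ for a minimizing $f$. Then $\sum z_k^2\le\mathcal E_K\le K$, and the level of the longest segment tends to zero as $N\to\infty$. By compactness, $\liminf\mathcal E_K$ is at least
$$\min\Big\{\sum_{k=0}^Kz_k^2:\ |z_k-z_{k-1}|\ge1\text{ for all }k,\ \text{some }z_k=0\Big\}.\tag{A.8}$$
Conversely, give length $\lambda$ to all segments except one at level zero. This shows that (A.8) is also an upper bound for $\mathcal E_K$. Alternating signs are optimal in (A.8), so with $y_k=|z_k|$ the constraints become $y_k+y_{k-1}\ge1$.

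Let $F(r)$ be the minimum of $\sum_{i=1}^ry_i^2$ subject only to $y_i\ge0$ and $y_i+y_{i+1}\ge1$. Thus $F(0)=F(1)=0$. For even $r$, pairing neighbors gives $F(r)=r/4$.

For $r=2m+1\ge3$, omit one odd position and pair the remaining neighbors. Averaging over the omitted position shows that the means over the odd and the even positions satisfy $\bar y_o+\bar y_e\ge1$. Hence
$$\sum y_i^2\ge(m+1)\bar y_o^2+m\bar y_e^2\ge m(m+1)/r.$$
Equality holds for the alternating values $m/r$ and $(m+1)/r$. Thus $F(r)=\lfloor r^2/4\rfloor/r$ for $r\ge1$, and $(r-1)/4\le F(r)\le r/4$ for $r\ge0$.

In (A.8), a neighbor of the zero level has $y_k\ge1$, and $y_k=1$ leaves the next level unconstrained. A zero at an end therefore costs $1+F(K-1)$. A zero at an interior position $k$ costs
$$2+F(k-1)+F(K-k-1)\ge1+K/4>1+F(K-1).$$
This proves (iii). □

**Proof of Theorem 4.** We use the following result of Schramm and Wein [14, Theorem 2.2 and its cumulant interpretation]. Let $Y=\xi+G$, where $G$ is a standard normal vector independent of $(x,\xi)$, and suppose that all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
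$$E\{f(Y)-x\}^2\ge Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!,$$
where $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_e$ copies of each coordinate $\xi_e$. The counting below follows their treatment of planted submatrices.

An orthogonal transformation of each row, which preserves degrees, turns the data into normalized slot sums and pure noise coordinates. The nonzero signal coordinates are $\xi_{jm}=\sqrt b\,x_jw_m\zeta_{jm}$, where $w_m$ indicates a switched-on slot and $\zeta_{jm}$ is a uniform sign. Take $x=x_1$, $\rho=s/p$ and $\pi=K/(2M_0)$. Then $\kappa_0=\rho$. Since $M_0\ge N/4$, both $p\rho^2$ and $M_0\pi^2$ are at most $\Gamma$.

View $\alpha\ne0$ as a bipartite multigraph on rows and slots. If some edge has odd multiplicity, reversing its sign shows that $\kappa_\alpha=0$. If some component does not contain row 1, independence gives $\kappa_\alpha=0$. We may thus assume that $\alpha$ consists of $k\le D/2$ doubled edges, possibly repeated, that form a connected graph on $r$ rows, including row 1, and $v$ slots. In particular, $r+v-1\le k$.

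Expand $\kappa_\alpha$ over the partitions of its $2k+1$ arguments. Each product of moments has absolute value at most $b^k\rho^r\pi^v$. The absolute coefficients sum to the number of ordered partitions whose first block contains $x$, which is at most $(2k+1)^{2k}$. Therefore
$$|\kappa_\alpha|\le(2k+1)^{2k}b^k\rho^r\pi^v.$$

For given $(k,r,v)$ there are at most $p^{r-1}M_0^vk^{2k}$ multigraphs. For given $k$ there are at most $k^2\le4^k$ pairs $(r,v)$. The terms with $|\alpha|=2k$ thus sum to at most
$$\rho^2\{4(2k+1)^4k^2\Gamma b^2\}^k\le\rho^2\delta^k,\qquad\delta=6D^6\Gamma b^2.$$
The theorem is trivial if $\delta\ge1/2$. Otherwise the mean squared error is at least $\rho-\rho^2(1+2\delta)$. Since $\rho\le1/2$, this is at least $(1-2\delta)\rho(1-\rho)$. □

**Proof of Proposition 1.** We use the randomization idea of [11]. Split the vertices into a left half, indexing the rows, and a right half, indexing the slots $2,4,\dots,2p$. With probability tending to one, each half contains at least $k/3$ clique vertices.

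Let $\widetilde\phi$ and $\widetilde Q$ be the densities $\phi$ and $Q$ conditioned on $|y|\le b^{-1/2}$. On this interval $Q/\phi\le\cosh1<2$, so $2\widetilde\phi-\widetilde Q$ is a density for large $p$. For each left–right pair of vertices, draw a value from $\widetilde Q$ if the edge is present and from $2\widetilde\phi-\widetilde Q$ if it is absent.

Given the clique, these values are independent. They have density $\widetilde Q$ on pairs of clique vertices and $\widetilde\phi$ elsewhere. Removing the conditioning on $|y|\le b^{-1/2}$ changes their joint law by $O(p^2e^{-1/(2b)})=O(p^{-3})$ in total variation.

Use the values as normalized slot sums, and fill in all orthogonal coordinates with independent standard normal noise. Up to a vanishing error in total variation, the result follows (1) with a random $\theta\in\Theta$ whose set $\mathcal J$ is the left part of the clique.

Run the selector for every $s\in[k/3,k]$. With probability at least $1/2-o(1)$, one of the outputs equals $\mathcal J$. Except with probability $p2^{-k/3}$, the common right neighbors of $\mathcal J$ are exactly the right part of the clique. Adjoining the common right neighbors to each output, and checking whether the result is a $k$-clique, completes the algorithm. □
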